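# Stabilizing and Solving Nonlinear Unique Continuation Problems with Learned Boundary Data by a Monotone Finite Element Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a solution to a nonlinear elliptic equation from its values in a subdomain, when the only information on its boundary values is that an autoencoder approximately reproduces them. Burman, Larson, Larsson, and Lundholm introduced autoencoders for this problem and proved a first order $H^1$ error estimate for Laplace's equation with a linear space of boundary data. We prove a quasi-optimal estimate when both the equation and the data set are nonlinear. It covers $-\Delta u=F(x,u,\nabla u)$ with any Lipschitz nonlinearity, any Lipschitz autoencoder, any polynomial degree, and every shape regular mesh. The constant depends on the autoencoder only through its Lipschitz constant. A weighted inner product, built from Carleman estimates, makes the discrete problem strongly monotone, so that an iteration of linear solves converges from every starting point. For differentiable $F$, the exponentially large stability constant also disappears from the leading term of the discretization error.

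## 1 Introduction

When the boundary conditions of an elliptic problem are missing, an interior measurement determines the solution with only logarithmic stability [2]. Records of earlier events can compensate for this, since they show which boundary values are likely to occur. In [6], Burman, Larson, Larsson, and Lundholm compress such records by proper orthogonal decomposition (POD) and an autoencoder, and fit the measurement by minimizing over the latent space.

Their analysis concerns harmonic functions with traces in a linear space of dimension $N$. Let $u_N$ be the best fit among these functions to an observation $u_0$ in $\omega\subset\Omega$, and let $u_{N,h}$ be its stabilized piecewise linear approximation. Assuming $H^2$-regularity and quasi-uniform meshes, they prove [6, Proposition 3.2]
$$\|u_N-u_{N,h}\|_{H^1(\Omega)}\le C_N\,h\,\|u_0\|_\omega \tag{1.1}$$
where $C_N$ is typically exponential in $N$. Nonlinear equations and nonlinear data sets, which motivate the method, are treated by experiments.

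There are three obstacles to a nonlinear version of (1.1). The proof uses equivalence of norms on a linear space. The range of a decoder need not be a manifold. Finally, the data-fitting functional is nonconvex, so an estimate for its global minimizer may say nothing about the computed solution. We avoid all three by treating the nonlinearity and the autoencoder as lower order terms in a single weighted estimate.

**Contributions.** Let $L$ be the Lipschitz constant of the nonlinearity and $\Lambda$ that of the autoencoder, viewed as a map from $L^2(\partial\Omega)$ to $H^1(\partial\Omega)$. Neither is assumed small.

- We design a finite element method that has exactly one solution $u_h$ for every observation and every mesh. A sequence of linear solves with one fixed matrix converges to it from any initial guess, with contraction factor $1/2$ (Proposition 3.3).
- We prove that $u_h$ is quasi-optimal up to data oscillation (Theorem 3.1). For elements of degree $k$, this gives
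$$\|u-u_h\|_{H^1(\Omega)}\le e^{C(1+L+\Lambda)^\beta}\big(h^k\|u\|_{H^{k+1}(\Omega)}+\delta\big)$$
where $\delta$ is the sum of the measurement error and the autoencoder error. The constants $C$ and $\beta$ are independent of the POD and latent dimensions. Exponential growth in $\Lambda$ is unavoidable for the term $\delta$.
- For differentiable nonlinearities, we prove
$$\|u-u_h\|_{H^1(\Omega)}\le C_0h^k\|u\|_{H^{k+1}(\Omega)}+o(h^k)+e^{C(1+L+\Lambda)^\beta}\delta$$
where $C_0$ is the constant for the Poisson problem with known boundary data.
- We extend (1.1), with its arbitrary observation $u_0$, to the nonlinear problem (Theorem 3.2). In the linear case, the leading term becomes $C_0h\|u_N\|_{H^2(\Omega)}$.

**Previous Works.** Burman and Oksanen [8] proved Lipschitz stability and optimal order estimates, for elements of any degree, for Poisson's equation with Dirichlet trace in a finite-dimensional linear space. Neumann traces are treated in [9], and linear spaces generated by a database in [5]. For abstract nonlinear problems, Alberti, Arroyo, and Santacesaria [1] obtain Lipschitz stability on compact subsets of differentiable manifolds under injectivity assumptions. Their constant is not explicit, and their algorithm begins with a search for a good initial guess. The recent analysis of latent inversion in [7] concerns a coefficient problem and holds near a reference point on sufficiently fine meshes.

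Carleman weights are an established way to obtain global convergence; see Klibanov's convexification [14], the algorithm of Baudouin, de Buhan, and Ervedoza [4], and Nguyen's Carleman contraction [15]. Our iteration borrows its treatment of the nonlinearity from the last of these. Inserting a learned map into a fixed point iteration is the plug-and-play idea of [17]. Propagation of smallness with constants governed by the frequency of the boundary data goes back to size estimates such as [3], and chains of balls are a standard tool for it [2].

**Comparison between this Work and Others.** The equation and the data space are linear in [5, 8, 9] and in the analysis of [6]. The contraction in [15] uses both Dirichlet and Neumann data on the whole boundary of a smooth domain. It is analyzed at the continuous level, with Tikhonov regularization. Here no boundary values are measured, the domain may have corners, and there is no regularization error.

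From [6] we take the idea of stabilizing the fit with the residuals of a forward solver. In the linear case our method reduces to theirs, apart from the treatment of the boundary terms (Section 5.1). In the nonlinear case it replaces their latent minimization. We make no claim about the convergence of that minimization, but Section 4 gives an a posteriori bound for its output.

**Outline.** Section 2 states the problem and the method. Section 3 contains the stability and error analysis. Section 4 relates the results to trained networks, Section 5 gives analytical examples, and Section 6 concludes.

**Notation.**

- $\|\cdot\|_U$ and $(\cdot,\cdot)_U$ are the norm and inner product of $L^2(U)$. For a positive semidefinite form $b$, we set $\|y\|_b^2=b(y,y)$.
- $\Gamma=\partial\Omega$, and $\nabla_n$ and $\nabla_T$ are the outward normal and tangential derivatives. We write $Dv=(v,\nabla v)$, so that $\|Dv\|_\Omega=\|v\|_{H^1(\Omega)}$.
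- The constants $c$ and $C$, and those hidden in $\lesssim$, depend only on $\Omega$, $\omega$, the polynomial degree, and the shape regularity.
- $C_K$ denotes a constant of the form $CK^C$, with $K$ from Proposition 3.1, and $a\lesssim_K b$ means $a\le C_Kb$.

## 2 Inverse Problem and Finite Element Method

### 2.1 Inverse Problem

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded connected Lipschitz domain, and let $\omega\subset\Omega$ be open and nonempty. We consider
$$\mathcal P(v)=-\Delta v-F(v),\qquad F(v)(x)=F(x,Dv(x))$$
where $F$ is measurable in $x$, $F(\cdot,0)\in L^2(\Omega)$, and
$$|F(x,a)-F(x,b)|\le L|a-b|\qquad a,b\in\mathbb R^{1+d} \tag{2.1}$$
There is no sign condition, and the Dirichlet problem for $\mathcal P$ need not be well posed.

The collective data are represented by a space $\mathcal G_N\subset H^1(\Gamma)$ of dimension $N$ and a possibly nonlinear map $R:L^2(\Gamma)\to\mathcal G_N$, the autoencoder, such that
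$$\|Rg-Rg'\|_{H^1(\Gamma)}\le\Lambda\|g-g'\|_\Gamma \tag{2.2}$$
The data set is $\mathcal G=\{g\,|\,Rg=g\}$, and we abbreviate $R(v|_\Gamma)$ to $Rv$. Given $u_0\in L^2(\omega)$, we seek $u\in H^1(\Omega)$ with
$$\boxed{\mathcal P(u)=0\ \text{ in }\Omega,\qquad u=u_0\ \text{ in }\omega,\qquad u|_\Gamma\in\mathcal G} \tag{2.3}$$

For perturbed data, (2.3) usually has no solution, so we relax it. For $y=(f,g)\in L^2(\Omega)\times H^{1/2}(\Gamma)$, let $Iy$ be the solution of $-\Delta v=f$ with trace $g$. We recall that
$$\|v\|_{H^1(\Omega)}\lesssim\|\Delta v\|_{H^{-1}(\Omega)}+\|v\|_{H^{1/2}(\Gamma)}\qquad v\in H^1(\Omega) \tag{2.4}$$
With a weight $W>0$ and a parameter $\gamma>0$, both fixed in Section 3.1, define
$$Y=L^2(\Omega)\times\mathcal G_N,\qquad \|y\|_Y^2=\|Wf\|_\Omega^2+\|g\|_{H^1(\Gamma)}^2$$
$$\Phi(y)=(F(Iy),Rg),\qquad m(y,\eta)=\gamma(y,\eta)_Y+(Iy,I\eta)_\omega$$
The relaxed solution is $u_*=Iy_*$, where
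$$\boxed{y_*\in Y:\qquad m(y_*,\eta)=\gamma(\Phi(y_*),\eta)_Y+(u_0,I\eta)_\omega\qquad\forall\eta\in Y} \tag{2.5}$$
If $u$ solves (2.3), then $y=(F(u),u|_\Gamma)$ satisfies $Iy=u$ and $\Phi(y)=y$, and therefore solves (2.5). Thus $\gamma$ introduces no bias.

### 2.2 Finite Element Method

Whenever we discretize, $\Omega$ is a polytope and $\mathcal T_h$ is a conforming shape regular simplicial mesh. Its interior faces are $\mathcal E_h$, the local diameters are $h_T$ and $h_E$, and $h=\max h_T$. Let $V_h$ be the continuous piecewise polynomials of degree $k\ge1$, let $V_{h,0}=V_h\cap H_0^1(\Omega)$, and let $Q_h$ be the discontinuous piecewise polynomials of degree $k-1$.

We use the Scott–Zhang projection $\pi_h:H^1(\Omega)\to V_h$ [16]. It has optimal order approximation properties and satisfies
$$\|v-\pi_hv\|_T+h_T\|\nabla(v-\pi_hv)\|_T+h_T^{1/2}\|v-\pi_hv\|_{\partial T}\lesssim h_T\|\nabla v\|_{T^*} \tag{2.6}$$
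where $T^*$ is the patch around $T$. The trace of $\pi_hv$ depends only on $g=v|_\Gamma$ and is denoted by $\pi_hg$.

For $y=(f,g)$, define $I_hy\in V_h$ by
$$(\nabla I_hy,\nabla w)_\Omega=(f,w)_\Omega\quad\forall w\in V_{h,0},\qquad I_hy=\pi_hg\ \text{ on }\Gamma$$
On $Y_h=Q_h\times\mathcal G_N$, let $s_h$ be the symmetric bilinear form with
$$\|y\|_{s_h}^2=\sum_{T\in\mathcal T_h}h_T^2\|f+\Delta I_hy\|_T^2+\sum_{E\in\mathcal E_h}h_E\|[\nabla I_hy]\|_E^2+\|g-\pi_hg\|_{H^{1/2}(\Gamma)}^2$$
and set
$$\Phi_h(y)=(F(I_hy),Rg),\qquad m_h(y,\eta)=\gamma(y,\eta)_Y+(I_hy,I_h\eta)_\omega+s_h(y,\eta)$$
The finite element solution is $u_h=I_hy_h$, where
$$\boxed{y_h\in Y_h:\qquad m_h(y_h,\eta)=\gamma(\Phi_h(y_h),\eta)_Y+(u_0,I_h\eta)_\omega\qquad\forall\eta\in Y_h} \tag{2.7}$$
We compute it from any $y^0\in Y_h$ by the iteration
$$m_h(y^{j+1},\eta)=\gamma(\Phi_h(y^j),\eta)_Y+(u_0,I_h\eta)_\omega\qquad\forall\eta\in Y_h \tag{2.8}$$
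All steps have the same symmetric positive definite matrix, and neither $F$ nor $R$ is differentiated.

## 3 Analysis for the Nonlinear Problem

We first construct a weight for which $\Phi$ is a contraction up to an observed term. We then show that the stabilization preserves this property on every mesh, and derive the error estimates.

### 3.1 The Continuous Problem

Our starting point is a Carleman estimate of Fursikov–Imanuvilov type [11]. The computation is classical. We include it because we need the sign of the boundary terms.

**Lemma 3.1.** *Let $U$ be a bounded smooth domain and let $U_0\Subset U_1\subset U$ be open. Let $\psi\in C^\infty(\overline U)$ be positive in $U$ and zero on $\partial U$, with $\nabla\psi\ne0$ on $\overline U\setminus U_0$. There are $\lambda,\tau_0,C\ge1$, depending only on these data, such that $\varphi=e^{\lambda\psi}-1$ satisfies*
$$\tau\|e^{\tau\varphi}Dv\|_U^2+\tau^3\|v\|_{\partial U}^2\le C\big(\|e^{\tau\varphi}\Delta v\|_U^2+\tau\|\nabla_Tv\|_{\partial U}^2+\tau^3\|e^{\tau\varphi}v\|_{U_1}^2\big) \tag{3.1}$$
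*for all $\tau\ge\tau_0$ and all $v\in H^1(U)$ with $\Delta v\in L^2(U)$ and $v|_{\partial U}\in H^1(\partial U)$.*

**Proof.** By approximating $\Delta v$ and $v|_{\partial U}$ with smooth data, we may assume $v\in C^\infty(\overline U)$. Set $w=e^{\tau\varphi}v$, $\mu=\lambda^2e^{\lambda\psi}|\nabla\psi|^2$, and $b=\Delta\varphi+\mu$. Then
$$P_1w+P_2w=e^{\tau\varphi}\Delta v-\tau\mu w \tag{3.2}$$
where
$$P_1w=\Delta w+\tau^2|\nabla\varphi|^2w,\qquad P_2w=-2\tau\nabla\varphi\cdot\nabla w-\tau bw$$
On $\partial U$ we have $w=v$ and $\nabla\varphi=-an$ with $a>0$. Writing $\varphi''$ for the Hessian and integrating the four products by parts, we obtain
$$\begin{aligned}(P_1w,P_2w)_U={}&\tau\int_U\big(2\varphi''(\nabla w,\nabla w)+\mu|\nabla w|^2\big)+\tau^3\int_U\big(2\varphi''(\nabla\varphi,\nabla\varphi)-\mu|\nabla\varphi|^2\big)w^2\\&+\tau\int_Uw\nabla b\cdot\nabla w+\int_{\partial U}\big(\tau a|\nabla_nw|^2-\tau a|\nabla_Tw|^2+\tau^3a^3w^2-\tau bw\nabla_nw\big)\end{aligned}$$
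Since $\varphi''=e^{\lambda\psi}(\lambda^2\nabla\psi\otimes\nabla\psi+\lambda\psi'')$, the first two integrands are bounded below by $\nu|\nabla w|^2$ and $\nu|\nabla\varphi|^2w^2$, where
$$\nu=e^{\lambda\psi}\big(\lambda^2|\nabla\psi|^2-2\lambda|\psi''|\big)$$
Fix $\lambda$ so large that $\nu>0$ on $\overline U\setminus U_0$. The two integrands containing $b$ are bounded by $C(\tau^2w^2+|\nabla w|^2)$ and $C(\tau^2w^2+|\nabla_nw|^2)$. By (3.2), we also have $(P_1w,P_2w)_U\le\|e^{\tau\varphi}\Delta v\|_U^2+C\tau^2\|w\|_U^2$. For large $\tau$, absorbing the lower order terms gives
$$\tau\|\nabla w\|_U^2+\tau^3\|w\|_U^2+\tau^3\|v\|_{\partial U}^2\le C\big(\|e^{\tau\varphi}\Delta v\|_U^2+\tau\|\nabla_Tv\|_{\partial U}^2+\tau\|\nabla w\|_{U_0}^2+\tau^3\|w\|_{U_0}^2\big)$$
Testing (3.2) with $\chi^2w$, where $\chi\in C_c^\infty(U_1)$ equals one on $U_0$, yields
$$\|\nabla w\|_{U_0}^2\le C\big(\tau^{-2}\|e^{\tau\varphi}\Delta v\|_U^2+\tau^2\|w\|_{U_1}^2\big)$$
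The claim follows, since $e^{\tau\varphi}|Dv|\le C(|\nabla w|+\tau|w|)$. ∎

On a polytope there is no such smooth function $\psi$. In that case we assemble the weight from radial weights along chains of balls.

**Proposition 3.1.** *There are a Lipschitz function $W$ and a number $K\ge2+L+\Lambda$, depending only on $\Omega,\omega,L,\Lambda$, such that $K^{-1}\le W\le K$, $|\nabla W|\le K$, and*
$$\boxed{L^2\|WDv\|_\Omega^2+\Lambda^2\|v\|_\Gamma^2\le\tfrac18\big(\|W\Delta v\|_\Omega^2+\|v\|_{H^1(\Gamma)}^2\big)+K^2\|v\|_\omega^2} \tag{3.3}$$
*for all $v\in H^1(\Omega)$ with $\Delta v\in L^2(\Omega)$ and $v|_\Gamma\in H^1(\Gamma)$. For some $\beta=\beta(\Omega,\omega)$,*
$$\log K\lesssim(1+L+\Lambda)^\beta \tag{3.4}$$
*If $\Omega$ is smooth, one can take $\log K\lesssim1+L^2+\Lambda$.*

**Proof.** Suppose first that $\Omega$ is smooth. For every nonempty open $U_0\Subset\omega$, a function $\psi$ as in Lemma 3.1 exists with $U=\Omega$; see [11, Lemma 1.1] and [10, Lemma 2.68]. Take $U_1=\omega$ and $W=\tau^{-1/2}e^{\tau\varphi}$. Dividing (3.1) by $\tau$ gives
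$$\tau\|WDv\|_\Omega^2+\tau^2\|v\|_\Gamma^2\le C\big(\|W\Delta v\|_\Omega^2+\|\nabla_Tv\|_\Gamma^2+\tau^3\|Wv\|_\omega^2\big)$$
and the choice $\tau=\tau_0+8CL^2+(8C)^{1/2}\Lambda$ proves the claim.

Now let $\Omega$ be Lipschitz and let $0<\epsilon\le1/2$. Write $d_\Gamma$ for the distance to $\Gamma$ and $\Omega_\rho=\{x\in\Omega\,|\,d_\Gamma(x)>\rho\}$.

*Step 1: The boundary layer.* Set $A^2=\|\Delta v\|_\Omega^2+\|v\|_{H^1(\Gamma)}^2$, so that $\|Dv\|_\Omega\lesssim A$ by (2.4). Let $v_1$ be the harmonic function with the same trace as $v$. Interpolation on $\Gamma$ and the trace inequality $\|v\|_\Gamma^2\lesssim\|v\|_\Omega\|Dv\|_\Omega$ give
$$\|Dv_1\|_\Omega\lesssim\|v\|_\Gamma^{1/2}\|v\|_{H^1(\Gamma)}^{1/2}\lesssim\|v\|_\Omega^{1/4}A^{3/4}$$
Moreover,
$$\|D(v-v_1)\|_\Omega^2\lesssim|(\Delta v,v-v_1)_\Omega|\le A\big(\|v\|_\Omega+\|v_1\|_\Omega\big)$$
Combining these bounds and using Young's inequality,
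$$\|Dv\|_\Omega^2\le C\|v\|_\Omega^{1/4}A^{7/4}\le\tfrac12\epsilon^2A^2+C\epsilon^{-14}\|v\|_\Omega^2$$
On a Lipschitz domain, $\|v\|_{\Omega\setminus\Omega_\rho}^2\lesssim\rho\|Dv\|_\Omega^2$. With $\rho=c\epsilon^{14}$ and $c$ small, we can therefore absorb the contribution of the layer:
$$\|Dv\|_\Omega^2\le\epsilon^2A^2+C\rho^{-1}\|v\|_{\Omega_\rho}^2 \tag{3.5}$$

*Step 2: One ball.* Use Lemma 3.1 with $U=B(0,4)$, $U_1=B(0,1)$, $U_0=B(0,1/2)$, and $\psi=16-|x|^2$. The function $\varphi$ is radially decreasing. Let $\phi$ be the affine function of $\varphi$ that equals $1$ at $|x|=2$ and $0$ at $|x|=3$, and set $M=1+\max\phi$. For compactly supported functions, (3.1) also holds with $\phi$ in place of $\varphi$, after changing the constants.

Let $B=B(x_B,r)$ with $r\le1$ and $4B\subset\Omega$, where $aB$ denotes the concentric dilate. For $t_B$ above a fixed threshold, define
$$W_B(x)=\exp\big(t_B\,\phi((x-x_B)/r)\big)\ \text{ in }3B,\qquad W_B=1\ \text{ elsewhere}$$
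Rescale $B$ to the unit ball and apply the estimate to $\chi v$, where $\chi\in C_c^\infty(B(0,4))$ equals one on $B(0,3)$. The derivatives of $\chi$ are supported where $\phi\le0$. Scaling back, we obtain
$$t_Br^2\|W_BDv\|_{3B}^2\lesssim\|W_B\Delta v\|_\Omega^2+\|Dv\|_\Omega^2+e^{2Mt_B}\|v\|_B^2 \tag{3.6}$$

*Step 3: Chains.* Fix $x_0\in\omega$. Choose $0<\kappa\le1/4$ so small that the balls $B_x=B(x,\kappa d_\Gamma(x))$ have radii at most one and $B_{x_0}\subset\omega$. Then $4B_x\subset\Omega$, and
$$|x'-x|\le\tfrac12\kappa d_\Gamma(x)\quad\Longrightarrow\quad B_{x'}\subset2B_x$$
A bounded Lipschitz domain is a John domain. That is, each $x\in\Omega$ is joined to $x_0$ by a curve $x(s)$, parametrized by arc length from $x$, with $d_\Gamma(x(s))\gtrsim s$. Since also $d_\Gamma(x(s))\ge d_\Gamma(x)-s$, we have
$$d_\Gamma(x(s))\gtrsim d_\Gamma(x)+s$$
For $x\in\Omega_\rho$, follow this curve from $x_0$ to $x$ in steps of arc length $\kappa d_\Gamma/2$, evaluated at the current point; the last step may be shorter. Every full step reduces $d_\Gamma(x)+s$ by a fixed factor, so there are at most $n\lesssim\log(1/\rho)$ steps. This gives a chain of balls from $B_{x_0}$ to $B_x$ with radii $\gtrsim\rho$, each contained in the double of its predecessor.

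Construct such a chain for each point of a maximal $\kappa\rho$-separated subset of $\Omega_\rho$. The resulting family $\mathcal B$ covers $\Omega_\rho$. Counted with multiplicity, it has at most $C\rho^{-d-1}$ members.

*Step 4: The weight.* Let $t$ be large. To a ball in position $\ell\in\{0,\dots,n\}$ of its chain, assign $t_B=tM^{n-\ell}$. Define
$$W^2=1+\sum_{B\in\mathcal B}(W_B^2-1),\qquad\Sigma=\sum_{B\in\mathcal B}\|W_BDv\|_{3B}^2,\qquad K_0=\exp(tM^{n+1})$$
Then $W\ge W_B\ge1$ for every $B$. If $B$ has a predecessor $B'$, then $W\ge e^{t_{B'}}=e^{Mt_B}$ on $B\subset2B'$, so the last term of (3.6) is at most $\|WDv\|_\Omega^2$. Otherwise $B\subset\omega$, and that term is at most $K_0^2\|v\|_\omega^2$. Summing (3.6) gives
$$\Sigma\lesssim t^{-1}\rho^{-d-3}\big(\|W\Delta v\|_\Omega^2+\|WDv\|_\Omega^2+K_0^2\|v\|_\omega^2\big)$$
On the other hand, $\|v\|_{\Omega_\rho}^2\le\Sigma$, so (3.5) implies
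$$\|WDv\|_\Omega^2\le\|Dv\|_\Omega^2+\Sigma\le\epsilon^2A^2+C\rho^{-1}\Sigma$$
Taking $t=C\epsilon^{-2}\rho^{-d-4}$ with $C$ large and absorbing $\epsilon^2\|WDv\|_\Omega^2$, we arrive at
$$\|WDv\|_\Omega^2\le4\epsilon^2\big(\|W\Delta v\|_\Omega^2+\|v\|_{H^1(\Gamma)}^2+K_0^2\|v\|_\omega^2\big)$$
Let $C_\Gamma$ be the constant in $\|v\|_\Gamma\le C_\Gamma\|Dv\|_\Omega$. The choice $\epsilon^{-2}=32(1+L^2+C_\Gamma^2\Lambda^2)$ gives (3.3) for any $K\ge K_0$.

Finally, $t$, $M^n$, $\rho^{-1}$, and the number of balls are bounded by $C\epsilon^{-C}$. Hence $\log K_0\le C\epsilon^{-C}$ and $W+|\nabla W|\le C\epsilon^{-C}K_0$, which proves (3.4). ∎

From now on $W$ and $K$ are fixed, and
$$\gamma=(16C_s^2K^4)^{-1}$$
Here $1\le C_s\lesssim1$ is the constant in Lemma 3.2 below. For the continuous problem alone, $C_s=1$ suffices. Note that $\|Iy\|_{H^1(\Omega)}\lesssim_K\|y\|_Y$.

**Proposition 3.2.** *For all $u,v\in H^1(\Omega)$,*
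$$\boxed{\|u-v\|_{H^1(\Omega)}\lesssim_K\|u-v\|_\omega+\|\mathcal P(u)-\mathcal P(v)\|_{H^{-1}(\Omega)}+\|(u-Ru)-(v-Rv)\|_{H^{1/2}(\Gamma)}} \tag{3.7}$$
*Moreover, (2.5) has a unique solution for every $u_0\in L^2(\omega)$, and*
$$\|y_*\|_Y\lesssim_K\|u_0\|_\omega+\|F(0)\|_\Omega+\|R0\|_{H^1(\Gamma)} \tag{3.8}$$

**Proof.** Let $w=u-v$ and $y=(F(u)-F(v),Ru-Rv)$, and let $\sigma$ be the sum of the last two terms in (3.7). By (2.4), $\|w-Iy\|_{H^1(\Omega)}\lesssim\sigma$. Using (2.1) and (2.2), and then (3.3) for $Iy$,
$$\|y\|_Y^2\le L^2\|WDw\|_\Omega^2+\Lambda^2\|w\|_\Gamma^2\le\tfrac14\|y\|_Y^2+2K^2\|Iy\|_\omega^2+CK^4\sigma^2$$
Thus $\|y\|_Y\lesssim_K\|w\|_\omega+\sigma$, and (3.7) follows.

For $y,y'\in Y$, the same three inequalities and $\gamma K^2\le1/4$ give
$$\gamma\|\Phi(y)-\Phi(y')\|_Y^2\le\tfrac14\|y-y'\|_m^2$$
Define $Sy\in Y$ by $m(Sy,\eta)=\gamma(\Phi(y),\eta)_Y+(u_0,I\eta)_\omega$ for all $\eta\in Y$. Testing with $Sy-Sy'$, we get
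$$\|Sy-Sy'\|_m\le\gamma^{1/2}\|\Phi(y)-\Phi(y')\|_Y\le\tfrac12\|y-y'\|_m \tag{3.9}$$
Banach's theorem gives a unique fixed point with $\|y_*\|_m\le2\|S0\|_m$, and this implies (3.8). ∎

### 3.2 The Discrete Problem

Estimate (3.3) does not apply to finite element functions. We apply it to $Iy$ instead, and use the stabilization to control $(I-I_h)y$. The next lemma collects the standard facts needed for this.

**Lemma 3.2.** *Let $y\in L^2(\Omega)\times H^{1/2}(\Gamma)$ and $e=(I-I_h)y$. Then*
$$\|e\|_{H^1(\Omega)}\lesssim\inf_{w\in V_h}\|Iy-w\|_{H^1(\Omega)},\qquad\|e\|_\Gamma\lesssim h^{1/2}\|e\|_{H^1(\Omega)} \tag{3.10}$$
*If $y\in Y_h$, then also*
$$C_s^{-1}\|e\|_{H^1(\Omega)}\le\|y\|_{s_h}\lesssim\|e\|_{H^1(\Omega)} \tag{3.11}$$
*The constants depend only on $\Omega$, $k$, and the shape regularity.*

**Proof.** We have $\pi_he\in V_{h,0}$ and $e-\pi_he=Iy-\pi_hIy$. Galerkin orthogonality gives $\|\nabla e\|_\Omega\le\|\nabla(Iy-\pi_hIy)\|_\Omega$. The first bound follows from the Poincaré inequality for $\pi_he$ and the $H^1$-stability of the projection $\pi_h$. The second follows from (2.6), since $e=e-\pi_he$ on $\Gamma$.

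For $w\in H_0^1(\Omega)$, we have $(\nabla e,\nabla w)_\Omega=(\nabla e,\nabla(w-\pi_hw))_\Omega$. Elementwise integration by parts and (2.6) give $\|\Delta e\|_{H^{-1}(\Omega)}\lesssim\|y\|_{s_h}$. As the trace of $e$ is $g-\pi_hg$, (2.4) proves the left inequality in (3.11).

Conversely, when $f\in Q_h$, the first two sums in $\|y\|_{s_h}^2$ are bounded by $C\|\nabla e\|_\Omega^2$. This is the efficiency estimate for residual error estimators with piecewise polynomial load [18, Chapter 1]. The third term is bounded by the trace theorem. ∎

In particular, for $y\in Y_h$,
$$\|I_hy\|_{H^1(\Omega)}\lesssim\|Iy\|_{H^1(\Omega)}\lesssim_K\|y\|_Y\lesssim_K\|y\|_{m_h} \tag{3.12}$$
We denote the residuals of (2.5) and (2.7) by
$$\begin{aligned}r(y;\eta)&=\gamma(y-\Phi(y),\eta)_Y+(Iy-u_0,I\eta)_\omega\\ r_h(y;\eta)&=\gamma(y-\Phi_h(y),\eta)_Y+(I_hy-u_0,I_h\eta)_\omega+s_h(y,\eta)\end{aligned}$$

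**Proposition 3.3.** *On every mesh, the discrete problem is strongly monotone:*
$$\boxed{r_h(y;y-y')-r_h(y';y-y')\ge\tfrac12\|y-y'\|_{m_h}^2\qquad y,y'\in Y_h} \tag{3.13}$$
*It has a unique solution for every $u_0\in L^2(\omega)$. For every $y^0\in Y_h$, the iterates (2.8) satisfy*
$$\|y^j-y_h\|_{m_h}\le2^{-j}\|y^0-y_h\|_{m_h} \tag{3.14}$$

**Proof.** Let $\zeta=y-y'$. We write $I_h\zeta=I\zeta-(I-I_h)\zeta$ and use (2.1), (2.2), (3.3), and (3.11):
$$\begin{aligned}\|\Phi_h(y)-\Phi_h(y')\|_Y^2&\le L^2\|WDI_h\zeta\|_\Omega^2+\Lambda^2\|I\zeta\|_\Gamma^2\\&\le\tfrac14\|\zeta\|_Y^2+2K^2\|I\zeta\|_\omega^2+2K^4C_s^2\|\zeta\|_{s_h}^2\\&\le\tfrac14\|\zeta\|_Y^2+4K^2\|I_h\zeta\|_\omega^2+(4K^2+2K^4)C_s^2\|\zeta\|_{s_h}^2\end{aligned}$$
Since $K\ge2$, the last two coefficients are at most $4C_s^2K^4=1/(4\gamma)$. Hence
$$\gamma^{1/2}\|\Phi_h(y)-\Phi_h(y')\|_Y\le\tfrac12\|\zeta\|_{m_h}$$
The Cauchy–Schwarz inequality now gives (3.13). As in (3.9), the map $y^j\mapsto y^{j+1}$ is a contraction with factor $1/2$, which proves the remaining claims. ∎

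### 3.3 Error Estimates

Define the data oscillation by
$$\operatorname{osc}_h(f)^2=\inf_{q\in Q_h}\sum_{T\in\mathcal T_h}h_T^2\|f-q\|_T^2$$
For $i=0,1$, let $\theta_i$ be the smallest number such that
$$\|(I-I_h)(f,g)\|_{H^i(\Omega)}\le\theta_i\big(\|f\|_\Omega+\|g\|_{H^1(\Gamma)}\big)\qquad\forall(f,g)\in Y$$
By (2.4), $I$ is compact from $L^2(\Omega)\times H^1(\Gamma)$ to $H^1(\Omega)$. Thus (3.10) shows that $\theta_0\le\theta_1\lesssim1$ and that $\theta_1\to0$ as $h\to0$.

We compare $u_h$ with a forward approximation $I_hy$. The forward error $e=(I-I_h)y$ will enter only through
$$\Theta_h(y)=\|e\|_\Omega+\|F(I_hy)-F(Iy)\|_{H^{-1}(\Omega)}+(h+\theta_1)\|e\|_{H^1(\Omega)}$$

**Lemma 3.3.** *For every $y=(f,g)\in Y$,*
$$\|u_h-I_hy\|_{H^1(\Omega)}\lesssim_K\sup_{\|\eta\|_Y=1}|r(y;\eta)|+\theta_0\|u_0-Iy\|_\omega+\operatorname{osc}_h(f)+\Theta_h(y) \tag{3.15}$$

**Proof.** Let $\Pi_h$ be the projection onto $Q_h$ that is orthogonal for $(W\cdot,W\cdot)_\Omega$. It acts elementwise. For $q\in L^2(\Omega)$ and $w\in H_0^1(\Omega)$, let $c_T$ be the mean of $W^{-2}w$ on $T$. The Poincaré inequality and the bounds on $W$ give
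$$(q-\Pi_hq,w)_\Omega=\sum_T\big(W(q-\Pi_hq),W(W^{-2}w-c_T)\big)_T\lesssim_K\operatorname{osc}_h(q)\|w\|_{H^1(\Omega)} \tag{3.16}$$
Set $b=F(I_hy)-F(Iy)$, so that $\Phi_h(y)-\Phi(y)=(b,0)$. We use the comparison element
$$\tilde y=(\Pi_h(f+b),g)\in Y_h$$
The difference $\zeta=\tilde y-y$ has first component $b-(1-\Pi_h)(f+b)$ and second component zero. Since $\operatorname{osc}_h(b)\le hL\|e\|_{H^1(\Omega)}$, it follows from (2.4), (3.10), and (3.16) that
$$\|I\zeta\|_{H^1(\Omega)}+\|I_h\zeta\|_{H^1(\Omega)}\lesssim_K\operatorname{osc}_h(f)+\Theta_h(y) \tag{3.17}$$
For $\eta\in Y_h$, we have $(\tilde y,\eta)_Y=(y+\Phi_h(y)-\Phi(y),\eta)_Y$. Together with $I_h\tilde y=Iy-e+I_h\zeta$, this gives
$$\begin{aligned}r_h(\tilde y;\eta)={}&r(y;\eta)+(u_0-Iy,(I-I_h)\eta)_\omega+\gamma(\Phi_h(y)-\Phi_h(\tilde y),\eta)_Y\\&+(I_h\zeta-e,I_h\eta)_\omega+s_h(\tilde y,\eta)\end{aligned}$$
The second term is bounded by $C_K\theta_0\|u_0-Iy\|_\omega\|\eta\|_Y$. The third and fourth are bounded by $C_K(\|I_h\zeta\|_{H^1(\Omega)}+\|e\|_\Omega)\|\eta\|_Y$. For the last, we apply (3.11) to both arguments:
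$$|s_h(\tilde y,\eta)|\lesssim_K\big(\|e\|_{H^1(\Omega)}+\|(I-I_h)\zeta\|_{H^1(\Omega)}\big)\,\theta_1\|\eta\|_Y$$
Let $X$ be the right-hand side of (3.15). By (3.12) and (3.17), we have shown that $|r_h(\tilde y;\eta)|\lesssim_KX\|\eta\|_{m_h}$. Since $r_h(y_h;\cdot)=0$, (3.13) yields $\|\tilde y-y_h\|_{m_h}\lesssim_KX$. We conclude by writing $u_h-I_hy=I_h(y_h-\tilde y)+I_h\zeta$ and using (3.12) and (3.17) again. ∎

We call $F$ *differentiable* if $F(x,\cdot)$ is differentiable for almost every $x$.

**Lemma 3.4.** *Let $y\in Y$ and $e=(I-I_h)y$. Then $\Theta_h(y)\le\alpha_h\|e\|_{H^1(\Omega)}$ with $\alpha_h\lesssim_K1$. If $F$ is differentiable, one can take $\alpha_h\to0$ as $h\to0$ with $y$ fixed.*

**Proof.** The first claim follows from (2.1). For the second, consider a sequence of meshes with $h\to0$ and $e\ne0$, and set $w_h=e/\|e\|_{H^1(\Omega)}$. Any weak limit point of $w_h$ in $H^1(\Omega)$ is harmonic by Galerkin orthogonality, and has zero trace by (3.10). Hence $w_h\rightharpoonup0$ in $H^1(\Omega)$, and $\|w_h\|_\Omega\to0$ by Rellich's theorem.

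Since $e\to0$ in $H^1(\Omega)$, we may pass to a subsequence along which $De\to0$ almost everywhere. Let $a(x)$ be the gradient of $F(x,\cdot)$ at $DIy(x)$, and set
$$a_h=a+\frac{F(Iy)-F(I_hy)-a\cdot De}{|De|^2}\,De$$
with $a_h=a$ where $De=0$. Then $F(Iy)-F(I_hy)=a_h\cdot De$, $|a_h|\le3L$, and $a_h\to a$ almost everywhere. By dominated convergence, $a_hq\to aq$ in $L^2(\Omega)$ for each $q\in L^2(\Omega)$. Therefore $a_h\cdot Dw_h$ tends to zero weakly in $L^2(\Omega)$, and thus strongly in $H^{-1}(\Omega)$.

As $h+\theta_1\to0$, we obtain $\Theta_h(y)/\|e\|_{H^1(\Omega)}\to0$ along the subsequence. The original sequence was arbitrary, so the claim follows. ∎

We can now prove the main result.

**Theorem 3.1.** *Assume (2.1) and (2.2). Let $u\in H^1(\Omega)$ satisfy $\mathcal P(u)=0$, let $u_0\in L^2(\omega)$, and set*
$$\delta=\|u-u_0\|_\omega+\|u-Ru\|_{H^{1/2}(\Gamma)}$$
*On every mesh, the solution of (2.7) satisfies*
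$$\boxed{\|u-u_h\|_{H^1(\Omega)}\le C_K\Big(\inf_{w\in V_h}\|u-w\|_{H^1(\Omega)}+\operatorname{osc}_h(\Delta u)+\delta\Big)} \tag{3.18}$$
*where $C_K\le\exp(C(1+L+\Lambda)^\beta)$, with $C$ and $\beta$ independent of $N$, $\mathcal G_N$, $R$, and $F$.*

*Suppose in addition that $F$ is differentiable. Let $\bar u_h=I_h(-\Delta u,u|_\Gamma)$ be the Galerkin approximation computed from the exact load and boundary values. Then*
$$\boxed{\|u-u_h\|_{H^1(\Omega)}\le(1+\varepsilon_h)\|u-\bar u_h\|_{H^1(\Omega)}+C_K\big(\operatorname{osc}_h(\Delta u)+\delta\big)} \tag{3.19}$$
*where $\varepsilon_h$ is independent of $u_0$ and tends to zero as $h\to0$.*

**Proof.** Take $y=(F(u),Ru)\in Y$. By (2.4) and (3.10),
$$\|u-Iy\|_{H^1(\Omega)}+\|\bar u_h-I_hy\|_{H^1(\Omega)}+\|u_0-Iy\|_\omega\lesssim\delta$$
Furthermore,
$$y-\Phi(y)=\big(F(u)-F(Iy),\,Ru-R(Ru)\big)$$
so $\|y-\Phi(y)\|_Y\lesssim_K\delta$ by (2.1) and (2.2). Hence $|r(y;\eta)|\lesssim_K\delta\|\eta\|_Y$. We also have
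$$\|(I-I_h)y\|_{H^1(\Omega)}\le\|u-\bar u_h\|_{H^1(\Omega)}+C\delta$$
Lemmas 3.3 and 3.4 therefore give
$$\|u_h-\bar u_h\|_{H^1(\Omega)}\le C_K\big(\alpha_h\|u-\bar u_h\|_{H^1(\Omega)}+\operatorname{osc}_h(\Delta u)+\delta\big)$$
The triangle inequality proves (3.19) with $\varepsilon_h=C_K\alpha_h$. Using only $\alpha_h\lesssim_K1$ and (3.10), it also proves (3.18). The bound on $C_K$ follows from (3.4). ∎

**Remark 3.1.** If $u\in H^{k+1}(\Omega)$, then $\operatorname{osc}_h(\Delta u)\lesssim h^k\|u\|_{H^{k+1}(\Omega)}$. For smooth functions the oscillation is $O(h^{k+1})$, so by density it is $o(h^k)$ for each $u\in H^{k+1}(\Omega)$. This gives the two estimates in the introduction. How small $h$ must be for $\varepsilon_h$ to be small depends on $K$, $F$, $R$, and $u$, whereas (3.18) needs no such condition.

Our last estimate makes no assumption on the origin of $u_0$, and is the direct counterpart of (1.1).

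**Theorem 3.2.** *For every $u_0\in L^2(\omega)$ and every mesh, the solutions of (2.5) and (2.7) satisfy*
$$\|u_*-u_h\|_{H^1(\Omega)}\lesssim_K\inf_{w\in V_h}\|u_*-w\|_{H^1(\Omega)}+\operatorname{osc}_h(\Delta u_*)+\theta_0\|u_0-u_*\|_\omega \tag{3.20}$$
*If $\Omega$ is convex and $\mathcal G_N$ consists of traces of $H^2(\Omega)$ functions, then*
$$\boxed{\|u_*-u_h\|_{H^1(\Omega)}\le C_Nh\big(\|u_0\|_\omega+\|F(0)\|_\Omega+\|R0\|_{H^1(\Gamma)}\big)} \tag{3.21}$$
*where $C_N$ also depends on $K$ and $\mathcal G_N$. If, moreover, $F$ is differentiable, then*
$$\|u_*-u_h\|_{H^1(\Omega)}\le C_0h\|u_*\|_{H^2(\Omega)}+o(h) \tag{3.22}$$
*where $C_0$ depends only on $\Omega$, $k$, and the shape regularity.*

**Proof.** Apply Lemmas 3.3 and 3.4 to $y_*$, whose residual vanishes:
$$\|u_*-u_h\|_{H^1(\Omega)}\le(1+C_K\alpha_h)\|(I-I_h)y_*\|_{H^1(\Omega)}+C_K\big(\operatorname{osc}_h(\Delta u_*)+\theta_0\|u_0-u_*\|_\omega\big) \tag{3.23}$$
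With (3.10), this proves (3.20).

On a convex domain, the homogeneous Dirichlet problem is $H^2$-regular [12, Chapter 3]. Under the additional assumptions, we thus have $\|I\eta\|_{H^2(\Omega)}\le C_N\|\eta\|_Y$ for $\eta\in Y$, and hence $\theta_1\le C_Nh$. For $e=(I-I_h)\eta$, let $\phi\in H^2(\Omega)\cap H_0^1(\Omega)$ solve $-\Delta\phi=e$. Galerkin orthogonality and (3.10) give
$$\|e\|_\Omega^2=(\nabla e,\nabla(\phi-\pi_h\phi))_\Omega-(e,\nabla_n\phi)_\Gamma\lesssim h^{1/2}\|e\|_{H^1(\Omega)}\|e\|_\Omega$$
Therefore $\theta_0\le C_Nh^{3/2}$. Also, $\operatorname{osc}_h(\Delta u_*)$ is at most $h\|\Delta u_*\|_\Omega$, and it is $o(h)$ by density. Inserting these bounds in (3.23) and using (3.8) proves (3.21) and (3.22). ∎

## 4 Consequences for Methods Based on Machine Learning

### 4.1 Processing the Boundary Data

In the construction of [6], $\mathcal G_N$ is the POD space. Let $\phi_{\rm POD}$ map a function to its $L^2(\Gamma)$ expansion coefficients, and let $\phi_{\rm POD}^\dagger$ be the corresponding reconstruction. With the encoder $\phi_{\rm en}$ and decoder $\phi_{\rm de}$, set
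$$R=\phi_{\rm POD}^\dagger\circ\phi_{\rm de}\circ\phi_{\rm en}\circ\phi_{\rm POD}$$
Condition (2.2) holds whenever the POD modes belong to $H^1(\Gamma)$ and the networks are multilayer perceptrons with Lipschitz activations, such as ELU or ReLU. The decoder need not be injective, and $R$ need not be a projection. By (3.18), the network affects the error bound only through $\Lambda$ and its reconstruction error on the true trace.

For a prescribed set $\mathcal M\subset\mathcal G_N$, the smallest $\Lambda$ for which some $R$ reproduces $\mathcal M$ is
$$\Lambda(\mathcal M)=\sup_{g\ne g'\in\mathcal M}\frac{\|g-g'\|_{H^1(\Gamma)}}{\|g-g'\|_\Gamma} \tag{4.1}$$
Indeed, Kirszbraun's theorem [13] extends a Lipschitz map between subsets of Euclidean spaces without increasing its constant. We apply it to the identity on $\mathcal M$, with the $L^2(\Gamma)$ and $H^1(\Gamma)$ norms on $\mathcal G_N$, and precompose with the $L^2(\Gamma)$ projection onto $\mathcal G_N$.

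### 4.2 Operator Learning

Let $v\in V_h$ be the output of any operator network, at any stage of a latent optimization. With $u$ and $\delta$ as in Theorem 3.1, (3.7) gives
$$\|u-v\|_{H^1(\Omega)}\lesssim_K\|u_0-v\|_\omega+\|\mathcal P(v)\|_{H^{-1}(\Omega)}+\|v-Rv\|_{H^{1/2}(\Gamma)}+\delta$$
Apart from $\delta$, the right-hand side involves only known functions. The bound requires no assumption on the training or on the convergence of the optimizer.

## 5 Examples

Let $C_{\rm stab}$ be the best constant in $\|u-v\|_{H^1(\Omega)}\le C_{\rm stab}\|u-v\|_\omega$ for solutions with traces in $\mathcal G$. By (3.7), $C_{\rm stab}\le C_K$. The observation $u_0=(u+v)/2$ shows that no reconstruction method has a worst case noise amplification below $C_{\rm stab}$.

### 5.1 Linear Operator with Linear Data

Let $F=0$ and let $R$ be the $L^2(\Gamma)$ projection onto $\mathcal G_N$. All loads that must be represented in the proofs are then zero, so we may replace both $Y$ and $Y_h$ by $\{0\}\times\mathcal G_N$. The terms containing $\gamma$ cancel in (2.5) and (2.7).

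Thus $u_*$ is the projection $u_N$ in (1.1), and $u_h$ is the stabilized projection of [6] with two changes. We impose boundary values strongly instead of by Nitsche's method, and we use the $H^{1/2}(\Gamma)$ penalty instead of a mesh-dependent upper bound. Estimate (3.21) becomes (1.1), and (3.22) removes the dependence on $N$ and $\omega$ from its leading constant.

**The disc.** We take the example of [6], where $\Omega$ is the unit disc and $\omega$ is a concentric disc of radius $r<1$. Let $\mathcal G_N$ be spanned by the trace of $\operatorname{Re}z^n$. Then $N=1$, $\Lambda=(1+n^2)^{1/2}$, and $C_{\rm stab}\ge r^{-(n+1)}$. The linear growth of $\log K$ in $\Lambda$ on smooth domains is therefore sharp, and no bound in terms of $N$ alone is possible.

**Corners.** Let $\Omega$ be a convex polygon with a vertex at the origin and adjacent edges along $\arg z=0$ and $\arg z=\pi/p$, for an integer $p\ge2$. Let $\overline\omega\subset\Omega$, and let $\mathcal G_N$ be spanned by the trace of
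$$u_n(z)=\operatorname{Re}V(nz),\qquad V(z)=(1+z)^{-p}e^{iz^p}$$
In the closed sector, $\operatorname{Im}z^p\ge0$ and $|1+z|\ge\max(1,|z|)$. Hence $|V(z)|\le e^{-\operatorname{Im}z^p}$ and $|V'(z)|\le2p/|1+z|$. Since $V(0)=1$, it follows that
$$\|u_n\|_{H^1(\Gamma)}^2\lesssim n,\qquad\|u_n\|_\Gamma^2\gtrsim n^{-1},\qquad\|u_n\|_\omega\lesssim e^{-cn^p}$$
Thus $\Lambda\lesssim n$, while $C_{\rm stab}\gtrsim n^{-1/2}e^{cn^p}$. Consequently $\beta\ge p$ in (3.4), and the exponent must depend on the domain.

### 5.2 Nonlinear Operator with Linear Data

The experiments in [6] use the energy $\frac12\int_\Omega(1+u^2)|\nabla u|^2$, whose Euler–Lagrange equation is
$$-\Delta u=\frac{u}{1+u^2}|\nabla u|^2 \tag{5.1}$$
Suppose a bound $\|\nabla u\|_{L^\infty(\Omega)}\le M$ is known. Let $\chi$ be smooth, with $\chi(t)=t$ on $[0,M^2]$ and $\chi$ constant for large $t$. Then $u$ solves $\mathcal P(u)=0$ with
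$$F(x,s,\xi)=\frac{s}{1+s^2}\,\chi(|\xi|^2)$$
This function is differentiable and globally Lipschitz, so both estimates of Theorem 3.1 apply. No gradient bound is required of the discrete solution or the iterates.

### 5.3 Nonlinear Operator with Nonlinear Data

Let $\Omega$ be the unit square and $\omega$ the concentric disc of radius $r<1/2$. Let $\vartheta=\pi s/2$, where $s$ is arc length on $\Gamma$. We consider the travelling profiles
$$\mathcal M=\Big\{g_t=\sum_{n=1}^Jn^{-3}\cos n(\vartheta-t)\ \Big|\ t\in[0,2\pi)\Big\}$$
whose span $\mathcal G_N$ has dimension $N=2J$. Since $|e^{int}-e^{int'}|\le n|e^{it}-e^{it'}|$, keeping only the first mode in the denominator of (4.1) gives
$$\Lambda(\mathcal M)^2\le\sum_{n=1}^\infty\Big(1+\frac{\pi^2n^2}{4}\Big)n^{-4}<9$$
With $R$ from Section 4.1, the constant in (3.18) is therefore bounded uniformly in $N$. This holds for Laplace's equation, for (5.1) with a fixed bound $M$, and for any other fixed $F$ satisfying (2.1).

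If only the linear span is used, the situation is different already for $F=0$. Vanishing to order $J$ at the center imposes $2J-1$ linear conditions on a harmonic function, so some nonzero harmonic $u$ with trace in $\mathcal G_N$ satisfies them. Expanding $u$ in the inscribed disc gives $\|u\|_\omega\le(2r)^{J+1}\|u\|_\Omega$. Hence $C_{\rm stab}\ge(2r)^{-N/2}$ for the linear space. In this example, the nonlinear description of the data improves the stability constant by a factor exponential in $N$.

## 6 Conclusions

We have extended the error estimate of [6] to nonlinear equations and nonlinear sets of boundary data. The main findings are:

1. In a suitably weighted inner product, the reconstruction problem is strongly monotone on every mesh and can be solved without a good initial guess.
2. The method is quasi-optimal, and the data set enters the constant only through the Lipschitz constant of the autoencoder.
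3. For differentiable nonlinearities, the leading discretization error is bounded, with factor one, by that of the forward Galerkin method.

The analysis does not cover principal parts that depend on $\nabla u$, and it assumes exact integration and arithmetic. The weight has an exponentially large range and has not been optimized. Its practical choice, and the conditioning of the resulting linear systems, remain to be studied numerically.
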